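\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{Beyond Three Vectors per Dimension in the\\ Minimum Kochen--Specker Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kochen--Specker (KS) theorem is witnessed by finite sets of vectors called KS systems. The minimum size of a KS system in $\C^d$ is known only for $d=4$ and $d=6$. For large $d$, the best published lower bound that we know of is $\lfloor 3d/2\rfloor+11$, and the best constructions use $7d/2+O(1)$ vectors.

We prove that there is an absolute constant $\kappa>0$ such that every real or complex KS system in dimension $d$ has at least $(3+\kappa)d$ vectors. Nothing is assumed about its symmetry or its number of bases. We also show that no argument valid over all fields can give this bound: over each field of positive characteristic we construct KS systems with at most $3d+O(d/\log d)$ vectors. The constant $\kappa$ that we obtain is very small, and we do not decide whether $7/2$ is the true complex growth rate.
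\end{abstract}

\section{Introduction}

Kochen and Specker~\cite{KS} showed that the outcomes of quantum measurements cannot be assigned in advance, independently of the context in which they are measured. Their proof exhibits a finite set of vectors that admits no such assignment. The minimum KS problem asks how small such a set can be. In dimension three, Li, Bright, and Ganesh~\cite{LBG} combined a SAT solver with computer algebra to prove that 24 vectors are needed, as did Kirchweger, Peitl, and Szeider~\cite{KPS} independently. The lower bound is now 25~\cite{LG,BWX}, and the smallest known system has 31 vectors~\cite{Peres}.

The paper~\cite{LBG} sets the higher dimensions aside as already solved. What had been determined, however, is the least size over all dimensions, which is 18 and occurs in dimension four~\cite{PMMM,XCG,BWX}. The least size $m(d)$ of a KS system in a given space $\C^d$ is known only for $d=4$ and $d=6$. Exhaustive search treats one dimension at a time, so it cannot tell how $m(d)$ grows (see Table~\ref{tbl}). That growth is our subject.

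\begin{table}[ht]
\centering
\begin{tabular}{lll}
Source & Year & Bound on $m(d)$\\ \hline
Zimba, Penrose \cite{ZP}; Cabello et al.\ \cite{CEG} & 1993, 1996 & $\le 9d/2+O(1)$\\
Lison\v{e}k et al.\ \cite{LBPC}; Waegell, Aravind \cite{WA} & 2014, 2017 & $\le 7d/2+O(1)$\\
Xu, Chen, G\"uhne \cite{XCG} (completed in \cite{BWX}) & 2020 & $\ge 18$\\
Bu, Wu, Xu \cite{BWX} & 2026 & $\ge\lfloor 3d/2\rfloor+11$\\
This paper & 2027 & $\ge(3+\kappa)d$
\end{tabular}
\caption{Bounds on the minimum size of a KS system in $\C^d$.}\label{tbl}
\end{table}

\subsection{The Definition Used}

We work with ``original'' KS systems in the terminology of~\cite{LBG}, so an orthogonal pair need not lie in a basis of the system. Every ``extended'' system is also an original one. Our lower bound therefore holds under both definitions.

\subsection{The Barrier at Three Vectors per Dimension}

A short argument gives $3d$ vectors (Lemma~\ref{budget}). It uses only that no coloring assigns 1 to just one or two vectors. Three bases in general position already have this property, so that argument can go no further.

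To pass $3d$ by a linear amount, we must show that a few additional vectors cannot destroy all colorings with three 1s. The difficulty is that those vectors may be reused in any number of bases. We introduce the bases one at a time and show that certain projections nearly commute at each stage. An error of the same size at every stage would be useless, since the number of stages is unbounded. The main work is to bound the \emph{total} error by a quantity that does not depend on the number of bases.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A lower bound past the barrier.}
\begin{theorem}\label{main}
There is an absolute constant $\kappa>0$ such that every vector system in $\C^d$ with fewer than $(3+\kappa)d$ vectors has a 010-coloring that assigns 1 to at most three vectors. In particular, $m(d)\ge(3+\kappa)d$ for all $d\ge3$.
\end{theorem}
It follows that $\lim m(d)/d$ lies in $(3,7/2]$, and the limit is the same for real systems (Corollary~\ref{limit}).

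\item \textbf{The barrier is reached in positive characteristic.}
\begin{theorem}\label{charp}
Let $F$ be a field of characteristic $p>0$. For all sufficiently large $d$ there is a KS system in $F^d$ with at most $3d+O_p(d/\log d)$ vectors.
\end{theorem}
Thus in every sufficiently large dimension, the minimum KS system over $F$ is smaller than the minimum complex one by a constant factor.
\end{itemize}

We fall short of the constant $7/2$. Our $\kappa$ is effective but tiny, and Theorem~\ref{main} does not improve the known bound in dimension three. No proof below uses a computer.

\section{Background}

\subsection{KS Systems}

\begin{definition}[{\bf Vector System}]
A \textbf{vector system} in $\C^d$ is a finite set $S$ of pairwise non-collinear unit vectors. A \textbf{basis} of $S$ is a set of $d$ pairwise orthogonal members of $S$.
\end{definition}

\begin{definition}[{\bf 010-Coloring, KS System}]
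A \textbf{010-coloring} assigns 0 or 1 to each vector so that no two orthogonal vectors are assigned 1 and every basis contains a 1. A \textbf{KS system} is a vector system with no 010-coloring.
\end{definition}

A coloring is thus a pairwise nonorthogonal set that meets every basis. Over a general field $F$ we use the standard dot product on $F^d$ and require $v\cdot v\ne0$ in place of unit length. The following construction is standard~\cite{ZP,CEG2}.

\begin{lemma}\label{cover}
If a KS system $S_0$ in dimension $d_0$ contains the standard basis, then every dimension $d\ge d_0$ has a KS system with at most $\lceil d/d_0\rceil\,|S_0|$ vectors.
\end{lemma}

\begin{proof}
Cover the $d$ coordinates by $\lceil d/d_0\rceil$ blocks of size $d_0$, allowing overlaps, and place a copy of $S_0$ on each block. A coloring of the union assigns 1 to a standard vector. Choose a block containing that vector. The standard vectors outside the block are assigned 0, and they complete every basis of this copy to a basis of the union. So the coloring restricts to a coloring of the copy, which is impossible.
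\end{proof}

\subsection{Notation}

We write $[t]=\{1,\dots,t\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a Hermitian operator $A$ we write $A[\psi]=\langle\psi,A\psi\rangle$, and $A[G]=\Tr(G^*AG)$ when $G$ is a matrix. Projections are orthogonal projections, and the projection onto a set of vectors is the projection onto its span. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

\section{Previous Work}

The minimum in dimension four is attained by the 18 vectors of Cabello, Estebaranz, and Garc\'ia-Alcaine~\cite{CEG}. Lison\v{e}k, Badzi\c{a}g, Portillo, and Cabello~\cite{LBPC} found a system of 21 vectors in $\C^6$, indexed by the pairs in a set of seven points. Waegell and Aravind~\cite{WA} derived from it systems with $7d/2+O(1)$ vectors.

The lower bounds closest to ours take one vector of the system as a quantum state and study the bases that avoid it. Xu, Chen, and G\"uhne~\cite{XCG} introduced this method. They also showed that three disjoint bases can always be colored with three 1s. Bu, Wu, and Xu~\cite{BWX} combined the method with a theorem of Christofides, Edwards, and King~\cite{CEK} to obtain $m(d)\ge\lfloor3d/2\rfloor+11$. They also proved $m(6)=21$.

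Hajnal~\cite{Hajnal} proved that for any nonempty family of maximum cliques in a graph, the sizes of the union and the intersection add up to at least twice the clique number. This gives $2d$ as a lower bound over any field, and Lemma~\ref{hajnal} is a linear-algebraic form of his induction. Section~\ref{sec:commute} is in the spirit of Ji's commutativity gadgets~\cite{Ji}. The telescoping sums in Section~\ref{sec:process} are modeled on square functions of noncommutative martingales~\cite{PX}, though we use no theorem from that subject. KS theorems over finite fields were studied by Ben-Zvi, Ma, and Reyes~\cite{BMR}. Our construction uses binomial coefficients modulo a prime in the manner of Frankl and Wilson~\cite{FW}.

\section{Encoding the Bases as Linear Maps}\label{sec:encoding}

Until the end of Section~\ref{sec:lower}, $S$ is a vector system in $\C^d$ with bases $B_1,\dots,B_k$, where $k\ge1$. We assume that $S=B_1\cup\dots\cup B_k$, that $n=|S|\le4d$, and that
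\begin{equation}\label{star}
\text{no single vector, and no nonorthogonal pair, meets every basis.}
\end{equation}

Define $V\colon\C^S\to\C^d$ by $Vf=\sum_vf(v)v$. For $T\subseteq S$, let $V_T^*\psi$ equal $v\mapsto\langle v,\psi\rangle$ on $T$ and zero elsewhere. The operator $N=VV^*$ satisfies $N\ge I$ and $\Tr N=n$. The least-squares formula gives
\begin{equation}\label{ls}
\|f\|^2\ge N^{-1}[Vf]\qquad\text{for all }f\in\C^S.
\end{equation}

\subsection{Writing a Vector Twice}

For nonempty $g\subseteq[k]$, let $S_g=\bigcup_{i\in g}B_i$ and let $J_g$ be the projection onto $\bigcap_{i\in g}B_i$. Take an ordering $\pi=(i_1,i_2,\dots)$ of $g$ and put $g_s=\{i_1,\dots,i_s\}$. Set $C_1=B_{i_1}$ and $D_1=I$. For $s\ge2$, set
\[
C_s=B_{i_s}\setminus S_{g_{s-1}},\qquad D_s=J_{g_{s-1}}-J_{g_s}.
\]
Finally, define $L_\pi=\sum_sV_{C_s}^*D_s$. We write $L_g$ when $\pi$ is increasing.

\begin{lemma}\label{hajnal}
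The range of $D_s$ lies in the span of $C_s$, and $VL_\pi=L_\pi^*L_\pi=2I-J_g$.
\end{lemma}

\begin{proof}
For $s\ge2$, $D_s$ projects onto the vectors that lie in all earlier bases but not in $B_{i_s}$. Such a vector shares a basis with each member of $B_{i_s}\cap S_{g_{s-1}}$, and so is orthogonal to it. It therefore lies in the span of $C_s$. The sets $C_s$ are disjoint and each is orthonormal. Hence both $VL_\pi$ and $L_\pi^*L_\pi$ equal $\sum_sD_s=2I-J_g$.
\end{proof}

Let $f_g(\psi)$ be the function of least norm that is supported on $S_g$ and is mapped by $V$ to $(2I-J_g)\psi$. It is linear in $\psi$. Define an operator $\Delta_g$ by
\[
\Delta_g[\psi]=\|L_\pi\psi-f_g(\psi)\|^2=\|L_\pi\psi\|^2-\|f_g(\psi)\|^2,
\]
and put $\Delta_\emptyset=0$. By Lemma~\ref{hajnal}, $\Delta_g$ does not depend on $\pi$, and $0\le\Delta_g\le2I$. Any two orderings of $g$ satisfy
\begin{equation}\label{orders}
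\|L_\pi\psi-L_{\pi'}\psi\|\le2\Delta_g[\psi]^{1/2}.
\end{equation}
Moreover, $\Delta_g\le\Delta_{g\cup\{i\}}$. Indeed, appending $i$ to $\pi$ adds to $L_\pi\psi$ a function $h$ supported outside $S_g$, and $f_g(\psi)+h$ is a competitor for $f_{g\cup\{i\}}(\psi)$.

\subsection{Types and Errors}

At \emph{stage} $t$ we look only at $B_1,\dots,B_t$. A \emph{type} is a nonempty set $a\subseteq[t]$, and we write $\bar a=[t]\setminus a$. Let $T_a$ be the set of vectors $v$ with $\{i\le t:v\in B_i\}=a$, and let $P_a$ be the projection onto $T_a$. Then
\begin{equation}\label{types}
P_aP_b=0\ \text{ if }a\ne b\text{ and }a\cap b\ne\emptyset,
\qquad \sum_{a\ni i}P_a=I\ \text{ for }i\le t.
\end{equation}
At stage $t+1$, the type $a$ splits into $a^0=a$ and $a^1=a\cup\{t+1\}$, with $P_a=P_{a^0}+P_{a^1}$. A superscript always indicates the later stage. One new type, $\{t+1\}$, also appears.

Let $H$ be the positive part of $I-3N^{-1}$, so that $0\le H\le I$. If $1\in a\ne[t]$, let $O_a[\psi]$ be the squared norm of the restriction of $L_{\bar a}\psi$ to $S_a$. Otherwise let $O_a=0$.

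\begin{definition}[{\bf Error}]
The \textbf{error} of a type $a$ is
$E_a=\frac1{10}P_a(\Delta_{\bar a}+O_a+H)P_a$.
\end{definition}

We have $0\le E_a\le\frac12P_a$. Neither $\Delta_{\bar a}$ nor $O_a$ decreases when $t+1$ is added to $a$ or to $\bar a$. Therefore
\begin{equation}\label{mono}
P_{a^i}E_aP_{a^i}\le E_{a^i}\qquad(i=0,1).
\end{equation}

\begin{lemma}\label{budget}
We have $n\ge3d$. Put $\eta=(n/d-3)^{1/2}\le1$. At stage $k$, $\sum_a\Tr E_a\le\eta d$.
\end{lemma}

\begin{proof}
Put $\delta=n-3d$. Let $v$ have type $a$ at stage $k$, and let $1_v$ be its indicator function. By~\eqref{star}, $\bar a\ne\emptyset$ and $J_{\bar a}v=0$. Since $v\notin S_{\bar a}$, the function $1_v+f_{\bar a}(v)$ has squared norm $3-\Delta_{\bar a}[v]$, and $V$ maps it to $3v$. By~\eqref{ls},
\begin{equation}\label{lev}
9N^{-1}[v]+\Delta_{\bar a}[v]\le3.
\end{equation}
Sum~\eqref{lev} over $v\in S$, using $\sum_vN^{-1}[v]=d$. This gives $\sum_v\Delta_{\bar a}[v]\le3\delta$, and in particular $\delta\ge0$.

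Summing~\eqref{lev} over $B_1$ instead gives $\Tr N^{-1}\le d/3$. Hence
\[
\Tr\big((N-3I)^2N^{-1}\big)=n-6d+9\Tr N^{-1}\le\delta.
\]
By Cauchy--Schwarz, $\sum_vH[v]=\Tr(NH)\le\Tr|N-3I|\le\sqrt{\delta n}$.

Finally, let $v\in B_1$. The function $V^*v-1_v$ vanishes on $S_a$, so by Lemma~\ref{hajnal},
\[
O_a[v]\le\|V^*v-1_v-L_{\bar a}v\|^2=N[v]-3.
\]
These terms sum to at most $\delta$. Altogether, $\sum_a\Tr E_a\le(4\delta+\sqrt{\delta n})/10\le\eta d$.
\end{proof}

\section{Near-Commutation at a Single Stage}\label{sec:commute}

\begin{lemma}\label{three}
If three types $a,b,c$ partition $[t]$, then every $\psi$ in the range of $P_a$ satisfies
$\|P_b\psi-P_c\psi\|\le4\Delta_{\bar a}[\psi]^{1/2}$.
\end{lemma}

\begin{proof}
Choose $j\in b$ and $l\in c$. Put $P=J_b-J_{b\cup\{l\}}$ and $Q=J_c-J_{c\cup\{j\}}$. Let $P'$ project onto $B_j\setminus S_c$, and let $Q'$ project onto $B_l\setminus S_b$. Lemma~\ref{hajnal} gives $P\le Q'$ and $Q\le P'$.

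Let $\pi$ be an ordering of $\bar a$ that begins with the elements of $b$ followed by $l$. Let $\pi'$ be one that begins with $l$. On $B_l\setminus S_b$, the function $L_\pi\psi$ lists the coordinates of $P\psi$, while $L_{\pi'}\psi$ lists those of $\psi$. By~\eqref{orders} and symmetry,
\[
\|(Q'-P)\psi\|,\ \|(P'-Q)\psi\|\le2\Delta_{\bar a}[\psi]^{1/2}.
\]

Both $P$ and $P'$ are diagonal in $B_j$. Their product $Y=PP'$ projects onto the vectors that lie in every basis indexed by $b$ and in none indexed by $c$. By~\eqref{types}, $Y\psi=P_b\psi$. Similarly, $Z=QQ'$ satisfies $Z\psi=P_c\psi$.

Let $\Omega$ project onto the sum of the ranges of $Y$ and $Z$. Both $P'$ and $Q'$ dominate $Y$ and $Z$, so $\Omega P'=\Omega Q'=\Omega$. It follows that $\Omega P=\Omega P'P=Y$, and likewise $\Omega Q=Z$. Hence
\[
Y-Z=\Omega\big((P'-Q)-(Q'-P)\big),
\]
and the claim follows.
\end{proof}

\begin{definition}[{\bf Cell}]
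A \textbf{cell} at stage $t$ is a pair $(a,b)$ of disjoint types with $1\in a$ and $\min\bar a\in b$. We call $a$ and $b$ \textbf{partners}.
\end{definition}

The partners of any one type have a common element, so their projections are mutually orthogonal. By~\eqref{types}, if $1\in a\ne[t]$, then $\sum_bP_aP_bP_a=P_a$, where $b$ ranges over the partners of $a$.

Projections $X$ and $Y$ commute exactly when $(I-X)YX=0$. The next lemma bounds this operator in terms of the errors.

\begin{lemma}\label{gap}
Let $(a,b)$ be a cell, and let $X,Y$ be $P_a,P_b$ in either order. Every matrix $G$ with $XG=G$ satisfies
\[
\|(I-X)YG\|^2\le320\,\|G\|\,(E_a+E_b)[G]^{1/2}.
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz it suffices to treat a single column $\psi$. Let $x,y$ be the types of $X,Y$. Put $\varphi=Y\psi$, $w=(I-X)\varphi$, and
\[
e=(E_a+E_b)[\psi]=E_x[\psi]+E_y[\varphi]\le\|\psi\|^2.
\]

\noindent\textbf{Case 1: $c=[t]\setminus(a\cup b)$ is nonempty.}
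Since $P_c\varphi$ is the point of the range of $P_c$ nearest to $\varphi$, two applications of Lemma~\ref{three} give
\[
\|w\|\le\|\varphi-P_c\psi\|+\|P_c\varphi-X\varphi\|
\le4\Delta_{\bar x}[\psi]^{1/2}+4\Delta_{\bar y}[\varphi]^{1/2}.
\]
Thus $\|w\|^2\le320e\le320\|\psi\|e^{1/2}$.

\smallskip
\noindent\textbf{Case 2: $a\cup b=[t]$.}
By~\eqref{types}, $J_y\psi=\varphi$ and $J_x\varphi=X\varphi$. Define
\[
f=V_{T_x}^*\psi+L_y\psi,\qquad f'=V_{T_y}^*\varphi+L_x\varphi.
\]
In each sum the two terms have disjoint supports. Lemma~\ref{hajnal} gives
\begin{align*}
Vf&=3\psi-\varphi,&\|f\|^2&=3\|\psi\|^2-\|\varphi\|^2,\\
Vf'&=3\varphi-X\varphi,&\|f'\|^2&=3\|\varphi\|^2-\|X\varphi\|^2.
\end{align*}
The set $T_x$ lies in the first basis indexed by $x$, so $L_x\varphi$ agrees with $V^*\varphi$ on $T_x$. The same holds for $L_y\psi$ and $V^*\psi$ on $T_y$. Hence
\[
\langle f,f'\rangle=2\|\varphi\|^2+\epsilon,\qquad\text{where }\epsilon=\langle L_y\psi,L_x\varphi\rangle.
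\]
Let $u$ be whichever of $\psi,\varphi$ belongs to the type $a$. One factor of $\epsilon$ is $L_bu$. The other is supported on $S_a$ and has norm at most $\sqrt2\|\psi\|$. Therefore
$|\epsilon|\le\sqrt2\|\psi\|\,O_a[u]^{1/2}\le\sqrt{20e}\,\|\psi\|$.

Put $h=f-f'$, so that $Vh=3(\psi-\varphi)-w$. Using $\langle\psi-\varphi,w\rangle=-\|w\|^2$, we find
\[
\|h\|^2=3\|\psi-\varphi\|^2+\|w\|^2-2\re\epsilon,\qquad
\|Vh\|^2=9\|\psi-\varphi\|^2+7\|w\|^2.
\]
By~\eqref{ls} and $3N^{-1}\ge I-H$, we have $3\|h\|^2\ge\|Vh\|^2-H[Vh]$. Thus
\[
4\|w\|^2\le H[Vh]+6|\epsilon|\le18H[\psi-\varphi]+2\|w\|^2+6|\epsilon|.
\]
So $\|w\|^2\le18H[\psi]+18H[\varphi]+3|\epsilon|\le180e+14\|\psi\|e^{1/2}$, which suffices.
\end{proof}

\section{Adding the Bases One at a Time}\label{sec:process}

We now follow all cells from stage $1$, where there are none, to stage $k$.

\subsection{The Process}

We pass from stage $t$ to stage $t+1$ in four steps.
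\begin{enumerate}
\item \textbf{Raise the errors.} Replace each $E_a$ by $R_a=E_a+U_a$, where
\[
U_a=\sum_{i=0,1}\big(E_{a^i}-P_{a^i}E_aP_{a^i}\big).
\]
By~\eqref{mono}, $U_a\ge0$ and $0\le R_a\le P_a$. The diagonal blocks of $R_a$ are $E_{a^0}$ and $E_{a^1}$.
\item \textbf{Split the types containing 1.} Replace each such $a$ by $a^0,a^1$, with errors $E_{a^0},E_{a^1}$. Replace each pair $(a,b)$ by $(a^0,b)$ and $(a^1,b)$.
\item \textbf{Split the other types} in the same way. Discard the pairs $(a^1,b^1)$, for which $P_{a^1}P_{b^1}=0$.
\item \textbf{Add} the type $\{t+1\}$ with its error, and the cell $([t],\{t+1\})$.
\end{enumerate}
The resulting pairs are exactly the cells at stage $t+1$. Throughout the process, the partners of any one type have mutually orthogonal projections.

In the cell added in step~4, the first projection is dominated by the second, by Lemma~\ref{hajnal}. By~\eqref{star}, the ranks of these first projections sum to $d$ over all $t$.

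Splitting preserves the total trace of the errors. By Lemma~\ref{budget}, the traces of the initial error, of all the $U_a$, and of the errors of all new types sum to at most $\eta d$.

\subsection{Potentials}

Consider a pair with projections $X,Y$ and current errors $A,R$ respectively. Put $\phi(x)=4x^3-3x^4$ and $M=YXY$. We use five nonnegative potentials:
\begin{align*}
\Phi_0&=\Tr M^2,\\
\Phi_1&=\Tr(AYAY)+\Tr(RXRX),\\
\Phi_2&=\Tr(AYXY)+\Tr(RXYX),\\
\Phi_3&=\Tr(AYXYXY)+\Tr(RXYXYX),\\
\Phi_4&=\Tr\phi(M).
\end{align*}
Each is unchanged when the two members of the pair are exchanged, and each vanishes when $XY=0$.

Now consider one split of one pair, in step~2 or step~3. Name the members so that $Y=Y_0+Y_1$ is the projection being split. With $W=YAY$, write
\[
M=\begin{pmatrix}M_0&m\\m^*&M_1\end{pmatrix},\quad
R=\begin{pmatrix}R_0&r\\r^*&R_1\end{pmatrix},\quad
W=\begin{pmatrix}W_0&w\\w^*&W_1\end{pmatrix}.
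\]
All these blocks are contractions. In this notation,
\[
\Phi_1=\Tr(W^2+RMRM),\quad\Phi_2=\Tr(WM+RM^2),\quad\Phi_3=\Tr(WM^2+RM^3).
\]
The potentials of the two new pairs are given by the same formulas in $M_i,R_i,W_i$. Let $\partial\Phi$ denote the old potential minus the two new ones. Put
\[
\gamma_1=R[m]+R[m^*],\qquad\gamma_2=A[m]+A[m^*],\qquad\gamma=\gamma_1+\gamma_2.
\]
In the rest of this section, $\sum$ without an index runs over all splits of all pairs at all stages.

\begin{lemma}\label{squares}
We have $\sum\|m\|^2\le d/2$ and $\sum\gamma\lesssim\eta^{1/8}d$.
\end{lemma}

\begin{proof}
The new cells contribute a total of $d$ to $\Phi_0$, and $\partial\Phi_0=2\|m\|^2$. This proves the first claim.

\smallskip
\noindent\textbf{Inflow.}
Raising the error of $Y$ by $U$ increases each of $\Phi_1,\Phi_2,\Phi_3$ by at most $2\Tr(XUX)$. Summed over the partners $X$, this is at most $2\Tr U$. A new cell $(a,b)$ has $\Phi_i\le\Tr E_a+\Tr E_b$ for $i=1,2,3$. The sets $T_a,T_b$ belonging to the new cells are all disjoint, so these traces sum to at most $\eta d$ by~\eqref{mono} and Lemma~\ref{budget}. The final potentials are nonnegative. Hence
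\begin{equation}\label{inflow}
\sum\partial\Phi_i\le3\eta d\qquad(i=1,2,3).
\end{equation}

\noindent\textbf{The blocks $r$.}
Follow the sum of $\Tr R^2$ over all types. Raising an error by $U$ increases it by at most $2\Tr U$. A new type adds at most the trace of its error. Splitting a type decreases it by $2\|r\|^2$. So the sum of $\|r\|^2$, counted once for each type that is split, is at most $\eta d$.

For a split of a pair, put $\rho^2=\Tr(r^*M_0r)+\Tr(rM_1r^*)$. The operators $M_i$ belonging to the different partners of $Y$ sum to at most $Y_i$. Hence $\sum\rho^2\le2\eta d$, and so
\begin{equation}\label{rho}
\sum\rho\|m\|\le\eta^{1/2}d.
\end{equation}
Since $m=Y_0XY_1$, we have $mm^*\le M_0$ and $m^*m\le M_1$. Therefore each of
\[
\|M_0r\|,\quad\|rM_1\|,\quad\|r^*m\|,\quad\|rm^*\|
\]
is at most $\rho$. We use these four bounds repeatedly.

\smallskip
\noindent\textbf{The blocks $w$.}
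Block multiplication gives
\begin{align*}
\partial\Phi_1={}&2\|w\|^2+2\Tr(R_0mR_1m^*)+2\Tr(M_0rM_1r^*)\\
&+2\re\Tr(rm^*rm^*)+4\re\Tr(R_0M_0rm^*)+4\re\Tr(rM_1R_1m^*).
\end{align*}
The two traces in the first line are nonnegative. Each trace in the second line has absolute value at most $\rho\|m\|$. Thus $\partial\Phi_1\ge2\|w\|^2-10\rho\|m\|$. By~\eqref{inflow} and~\eqref{rho}, $\sum\|w\|^2\lesssim\eta^{1/2}d$. Consequently
\begin{equation}\label{w}
\sum\|w\|\|m\|\lesssim\eta^{1/4}d.
\end{equation}

\noindent\textbf{The terms $\gamma_1$.}
The diagonal blocks of $M^2$ are $M_0^2+mm^*$ and $M_1^2+m^*m$. Its upper right block is $M_0m+mM_1$. Hence
\[
\partial\Phi_2=\gamma_1+2\re\Tr(w^*m)+2\re\Tr\big(r^*(M_0m+mM_1)\big)
\ge\gamma_1-2\|w\|\|m\|-4\rho\|m\|.
\]
By \eqref{inflow}--\eqref{w}, $\sum\gamma_1\lesssim\eta^{1/4}d$.

\smallskip
\noindent\textbf{The terms $\gamma_2$.}
The same computation shows that $\partial\Tr(WM^2)\ge\gamma_2-4\|w\|\|m\|$. The upper blocks of $M^3$ are
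\[
M_0^3+M_0mm^*+mm^*M_0+mM_1m^*
\quad\text{and}\quad
M_0^2m+M_0mM_1+mM_1^2+mm^*m.
\]
We have $\Tr(R_0mM_1m^*)\ge0$ and $|\Tr(R_0mm^*M_0)|\le\|R_0m\|\|m\|\le\gamma_1^{1/2}\|m\|$. The lower diagonal block is treated in the same way. Each of the four off-diagonal terms, traced against $r^*$, has absolute value at most $\rho\|m\|$. Thus
\[
\partial\Phi_3\ge\gamma_2-\big(4\|w\|+4\gamma_1^{1/2}+8\rho\big)\|m\|.
\]
Cauchy--Schwarz gives $\sum\gamma_1^{1/2}\|m\|\lesssim\eta^{1/8}d$. With \eqref{inflow}--\eqref{w}, this yields $\sum\gamma_2\lesssim\eta^{1/8}d$.
\end{proof}

\subsection{The Accumulated Loss}

The polynomial $\phi$ has $\phi'(0)=\phi'(1)=0$. For this reason its loss under a split is controlled by Lemma~\ref{gap}.

\begin{lemma}\label{pure}
At stage $k$, the operators $M=P_aP_bP_a$ of the cells $(a,b)$ satisfy
\[
\sum_{(a,b)}\Tr M=d,\qquad\sum_{(a,b)}\Tr\big(M(I-M)^2\big)\lesssim\eta^{1/16}d.
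\]
\end{lemma}

\begin{proof}
The first identity holds because $\sum_bP_aP_bP_a=P_a$ and no vector has type $[k]$.

For a single split,
\begin{align*}
\partial\Tr M^3&=3\Tr(M_0mm^*)+3\Tr(M_1m^*m),\\
\partial\Tr M^4&=4\Tr(M_0^2mm^*)+4\Tr(M_1^2m^*m)+4\Tr(M_0mM_1m^*)+2\|mm^*\|^2.
\end{align*}
Dropping the last two terms, which are nonnegative, gives
\begin{align*}
\partial\Phi_4&\le12(M_0-M_0^2)[m]+12(M_1-M_1^2)[m^*]\\
&=12\|(I-Y_0)Xm\|^2+12\|(I-Y_1)Xm^*\|^2.
\end{align*}
In step~3, either the partner is some $a^1$ and $m=0$, or both new pairs are cells. Lemma~\ref{gap} then gives $\partial\Phi_4\lesssim\|m\|\gamma^{1/2}$.

In step~2, a cell $(a,b)$ has $m=P_{a^0}P_bP_{a^1}=P_{a^0}P_{b^0}P_{a^1}$. Since $P_bm^*=P_{b^0}m^*$, Lemma~\ref{gap} for the cell $(a^1,b^0)$ bounds the term involving $m^*$ by $O(\|m\|\gamma^{1/2})$. For the other term, write $P_b=P_{b^0}+P_{b^1}$ and use the cells $(a^0,b^0)$ and $(a^0,b^1)$:
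\[
\|(I-P_{a^0})P_bm\|^2\lesssim\|m\|\big(R_a[m]+R_b[P_{b^0}m]+R_b[P_{b^1}m]\big)^{1/2}.
\]
Let $m'=P_{b^0}P_{a^0}P_{b^1}$ and $\gamma'$ belong to the subsequent split of $(a^0,b)$. Then $P_{b^1}m=m'^*P_{a^1}$, so
\[
R_b[P_{b^1}m]\le R_b[m'^*]\le\gamma',\qquad
R_b[P_{b^0}m]\le2R_b[m]+2\gamma'.
\]
Hence $\partial\Phi_4\lesssim\|m\|(\gamma+\gamma')^{1/2}$ in step~2.

Each split supplies $\gamma'$ at most once. By Cauchy--Schwarz and Lemma~\ref{squares}, $\sum\partial\Phi_4\lesssim\eta^{1/16}d$. The new cells contribute a total of $d$ to $\Phi_4$, and raising errors does not affect it. So at stage $k$,
\[
\sum_{(a,b)}\Tr\big(M-\phi(M)\big)\lesssim\eta^{1/16}d.
\]

Next apply Lemma~\ref{gap} at stage $k$ with $X=P_a$, $Y=P_b$, and $G=XY$. The left side is $\Tr(M^2(I-M))$, and $\|G\|^2=\Tr M$. Also
\[
(E_a+E_b)[G]\le\Tr(E_aP_b)+\Tr(E_bP_a),
\]
and these terms sum to at most $\eta d$. Hence $\sum_{(a,b)}\Tr(M^2(I-M))\lesssim\eta^{1/2}d$. The lemma now follows from
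\[
x(1-x)^2\le x-\phi(x)+x^2(1-x)\qquad(0\le x\le1),
\]
in which the difference of the two sides is $3x^2(1-x)^2$.
\end{proof}

\section{Results}

\subsection{Complex and Real Systems}\label{sec:lower}

For a cell $(a,b)$ at stage $k$, put $c=[k]\setminus(a\cup b)$. If $c=\emptyset$, then $P_aP_b=0$ by~\eqref{star}, and we omit that cell from the sums below.

\begin{proposition}\label{triples}
Under the assumptions of Section~\ref{sec:encoding},
\[
\Big|\,d-\sum_{(a,b)}\Tr(P_aP_bP_c)\Big|\lesssim(n/d-3)^{1/64}\,d.
\]
\end{proposition}

\begin{proof}
Put $M=P_aP_bP_a$ and $D=(P_b-P_c)P_a$. Then
\[
\Tr M-\Tr(P_aP_bP_c)=\Tr(P_aP_bD)=\Tr(P_aP_b\,DM)+\Tr\big((I-M)P_aP_b\,D\big).
\]
We bound the two terms by Cauchy--Schwarz, summing over the cells.

For the first term, $\sum\|P_aP_b\|^2=d$. Lemma~\ref{three} gives $\|DM\|^2\le160E_a[M]\le160\Tr(E_aM)$, and these bounds sum to at most $160\eta d$. So the first term contributes $O(\eta^{1/2}d)$.

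For the second term, $\|(I-M)P_aP_b\|^2=\Tr(M(I-M)^2)$. For a fixed $a$, the type $c$ determines $b$, and the projections of all types sum to $N$. Hence $\sum\|P_cP_a\|^2\le\Tr N=n$, and $\sum\|D\|^2\le2d+2n\le10d$. By Lemma~\ref{pure}, the second term contributes $O(\eta^{1/32}d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\kappa\le1$ and a system with fewer than $(3+\kappa)d$ vectors. Assign 0 to the vectors that lie in no basis, and remove them. If nothing remains, or if~\eqref{star} fails, there is a coloring with at most two 1s.

Otherwise Proposition~\ref{triples} applies. If $\kappa$ is a small enough absolute constant, some cell has
\[
0\ne\Tr(P_aP_bP_c)=\sum_{u\in T_a}\sum_{v\in T_b}\sum_{x\in T_c}\langle u,v\rangle\langle v,x\rangle\langle x,u\rangle.
\]
A nonzero term gives three pairwise nonorthogonal vectors whose types partition $[k]$. Assigning 1 to these three vectors is a 010-coloring.
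\end{proof}

\begin{corollary}\label{limit}
The limit $\lambda=\lim_{d\to\infty}m(d)/d$ exists and satisfies $3<\lambda\le7/2$. The corresponding limit for real KS systems also equals $\lambda$.
\end{corollary}

\begin{proof}
After a unitary or orthogonal change of coordinates, any complex or real KS system contains the standard basis. By Lemma~\ref{cover}, each of the two limits exists and equals the infimum of its sequence. The bounds on $\lambda$ follow from Theorem~\ref{main} and the 21-vector system in $\C^6$~\cite{LBPC}.

A real KS system is also a complex one. Conversely, replace each vector $v$ of a complex KS system by $v$ and $iv$, viewed in $\R^{2d}$. A coloring of the new system would give one of the old, by assigning 1 to $v$ when $v$ or $iv$ has value 1. So the new system is a KS system, with the same ratio of size to dimension.
\end{proof}

\subsection{Systems in Positive Characteristic}

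\begin{proof}[Proof of Theorem~\ref{charp}]
Let $q\ge3$ be a power of $p$, and put $s=q-1$. We index vectors by the $s$-element subsets of $[3s+1]$. For two such subsets, define $\Gamma(A,B)\in F$ to be $1$ if $A=B$, $-1$ if $A\cap B=\emptyset$, and $0$ otherwise. We claim that for every point $i$,
\begin{equation}\label{gram}
\sum_{C\ni i}\Gamma(A,C)\,\Gamma(C,B)=\Gamma(A,B).
\end{equation}
If $i\in A$, only $C=A$ contributes, and the case $i\in B$ is symmetric. Otherwise the sum counts the sets $C\ni i$ disjoint from $A\cup B$. It equals $\binom{x}{q-2}$, where $x=3s-|A\cup B|$. Since $(1+z)^q=1+z^q$ in characteristic $p$, this binomial coefficient depends only on $x$ modulo $q$. There are three cases.
\begin{itemize}
\item If $A\cap B=\emptyset$, then $x=q-1$ and the coefficient is $q-1=-1$.
\item If $A=B$, then $x=2q-2$ and the coefficient is $1$.
\item Otherwise $q\le x\le2q-3$ and the coefficient is $0$.
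\end{itemize}
This proves~\eqref{gram}.

Put $d_0=\binom{3s}{s-1}$ and $v_A=(\Gamma(C,A))_{C\ni1}\in F^{d_0}$. By~\eqref{gram}, $v_A\cdot v_B=\Gamma(A,B)$. Hence for each $i$ the vectors $v_A$ with $i\in A$ form an orthonormal basis, and for $i=1$ this is the standard basis.

No two of the vectors are collinear. If distinct sets $A$ and $B$ meet, their vectors are orthogonal. If they are disjoint, some $C\ne A$ meets $A$ and avoids $B$, and $v_C$ is orthogonal to $v_A$ but not to $v_B$.

In a 010-coloring, the sets assigned 1 would contain each point exactly once. This is impossible, since $s\ge2$ does not divide $3s+1$. We have therefore built a KS system with $\binom{3s+1}{s}=(3+1/s)d_0$ vectors.

Given a large $d$, take the largest power $q$ of $p$ with $64^q\le d$. Then $d_0\le8^q\le\sqrt d$ and $1/s=O_p(1/\log d)$. Lemma~\ref{cover} gives a KS system in $F^d$ with at most $(3+1/s)(d+\sqrt d)$ vectors.
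\end{proof}

\section{Conclusion}

We have shown that real and complex KS systems need a fixed amount more than three vectors per dimension, however many bases they contain. Over a field of positive characteristic, $3+o(1)$ vectors per dimension suffice. The complex growth rate therefore cannot be found from incidence and rank arguments that hold over every field.

The main open question is whether $\lambda=7/2$. Since $\lambda$ is the infimum of $m(d)/d$, a positive answer would give $m(d)=7d/2$ whenever $6$ divides $d$. Our estimates lose too much in their repeated use of Cauchy--Schwarz to approach that value. In positive characteristic the growth rate lies between $2$ and $3$, by Hajnal's lemma and Theorem~\ref{charp}, and we have not determined it.

\end{document}
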